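# Sequential change-point detection: explicit delay bounds from a union bound on scan statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online detection of a change in the mean of sub-Gaussian observations, when neither mean is known. The main theorem of Maillard (2019) gives a GLR test three explicit guarantees: a false alarm probability, a detection delay, and a bound on undetectable gaps. We obtain all three, with every constant unchanged, from Chernoff's inequality, a telescoping sum and an inequality between square roots. The proof fits on a page and uses no mixture, stopping time or peeling.

We depart from the original statement in one respect: our test has a larger threshold. For the original threshold we prove the delay and gap claims exactly, but the false alarm claim only up to an absolute constant. We also show that the published proof of that claim has a gap, and that its announced extension to conditionally sub-Gaussian noise is false. Our test remains valid for such noise.

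## 1. Change-point setups

In sequential change-point detection, an observer reads $Y_1,Y_2,\dots$ and decides after each value whether the distribution has changed. Unlike in the batch problem, the aim is to react quickly, with no access to future data. How quickly one can react depends on what is known about the two distributions.

**CUSUM** When both are known, one can threshold the largest log-likelihood ratio over candidate change times. This is the rule of Page (1954), whose asymptotic optimality was shown by Lorden (1971).

**GLR** When they are unknown, the likelihoods are also maximized over the parameters; see Siegmund and Venkatraman (1995) and Lai and Xing (2010). For a Gaussian mean, the resulting test compares two empirical averages. For $1\le s<t$, let
$$z_{s,t}=\frac1s\sum_{i=1}^{s}Y_i-\frac1{t-s}\sum_{i=s+1}^{t}Y_i,\qquad v_{s,t}=\frac1s+\frac1{t-s}.$$
Given a noise level $\sigma$ and thresholds $g=(g_t)_{t\ge2}$, we say that $\mathrm{GLR}_g$ *fires at time $t$* if
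$$\text{(GLR)}\qquad |z_{s,t}|\ge\sigma\sqrt{2g_t\,v_{s,t}}\quad\text{for some } s\in[1,t).$$
We start monitoring at time $1$. The formulas for a starting time $t_0$ follow on replacing every time $t$ by $t-t_0+1$.

**Delay and false alarms** Suppose that the mean changes at time $\tau+1$. An alarm at a time $t\le\tau$ is false, and an alarm at $t>\tau$ has delay $t-\tau-1$. We use the following notions of Maillard (2019).

**Definition 1 (Uniformly-good strategies, undetectable changes)** *A strategy is $\delta$-uniformly-good on a class of processes if, for each of them, it raises a false alarm with probability at most $\delta$. A change at $\tau+1$ is undetectable by time $t$ if no such strategy raises an alarm in $[\tau+1,t]$ with probability at least $1-\delta$.*

## 2. Outline and contributions

Our noise condition covers the piecewise i.i.d. model of Maillard (2019), and also allows dependence.

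**Assumption 1 (Sub-Gaussian noise)** *There are deterministic means $f_1,f_2,\dots$ such that, for all $t$ and all $\lambda\in\mathbb R$,*
$$\mathbb E\big[e^{\lambda(Y_t-f_t)}\,\big|\,Y_1,\dots,Y_{t-1}\big]\le e^{\lambda^2\sigma^2/2}.$$

Fix $\delta\in(0,1)$ and define, for $t\ge2$,
$$\ell_t=\ln\frac{2(t-1)\sqrt{t+1}}{\delta},\qquad \beta_t=\Big(1+\frac1t\Big)\ell_t,\qquad \gamma_t=\beta_t+\ln\big(2(t-1)\big).$$
Theorem 6 of Maillard (2019) is stated for $\mathrm{GLR}_\beta$: his radius $b^{\rm joint}$ equals $\sigma\sqrt{2\beta_tv_{s,t}}$.

Our proof rests on one observation. His bound on the probability of missing a change contains a factor $2(t-1)$, which counts the splits and signs at time $t$. Detection needs only one split and one sign, so this factor is spare. We move it into the threshold, which turns $\beta$ into $\gamma$. A plain union bound then controls false alarms (Section 3), and the stated delay guarantee survives intact (Section 4). The whole proof is Appendix A.

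**What is and is not recovered** The table compares our results with the three parts of that theorem.

| Claim | For $\mathrm{GLR}_\gamma$ | For the original $\mathrm{GLR}_\beta$ |
|---|---|---|
| (i) False alarm probability below $\delta$ | proved exactly | proved with $C\delta$ for independent noise; false under Assumption 1 alone |
| (ii) Delay $d_\varepsilon$ with confidence $1-\delta_t(\varepsilon)$ | proved exactly | proved exactly |
| (iii) Undetectable gaps (involves no threshold) | proved exactly | proved exactly |

We therefore fall short of the literal statement in one clause. We neither prove nor refute (i) with $C=1$ for $\mathrm{GLR}_\beta$ on i.i.d. data. Section 5 and Appendices B and C are devoted to that clause and are not used elsewhere.

## 3. Concentration of scan statistics and false alarm probability

The only probabilistic input is Chernoff's bound for a fixed pair $(s,t)$.

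**Lemma 2 (One split, one sign)** *Under Assumption 1, for all $s<t$, all $x\ge0$ and either choice of sign,*
$$\mathbb P\Big(\pm(z_{s,t}-\mathbb Ez_{s,t})\ge\sigma\sqrt{2x\,v_{s,t}}\Big)\le e^{-x}.$$

At the levels $x=\gamma_t$, these bounds are summable over all splits, signs and times.

**Theorem 3 (Doubly time-uniform concentration)** *Under Assumption 1, for every integer $N\ge1$,*
$$\mathbb P\Big(\exists\, 1\le s<t\le N:\ |z_{s,t}-\mathbb Ez_{s,t}|\ge\sigma\sqrt{2\gamma_tv_{s,t}}\Big)\le\delta\Big(1-\frac1{\sqrt N}\Big).$$

## 4. Non-asymptotic detection delay

We can now state the main result. The quantities $d_\varepsilon$, $\delta_t(\varepsilon)$ and $\overline\Delta$ are those of Maillard (2019, Theorem 6).

**Theorem 4 (Detection delay)** *Suppose that Assumption 1 holds, that the mean is $\mu_1$ up to time $\tau$, and that it is $\mu_2$ from $\tau+1$ up to the time $t$ considered below. Let $\Delta=|\mu_2-\mu_1|$.*

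*(i) With probability greater than $1-\delta$, $\mathrm{GLR}_\gamma$ does not fire in $[1,\tau]$.*

*(ii) For $\varepsilon\in[0,1]$, let*
$$\text{(Delay)}\qquad d_\varepsilon=\min\Bigg\{d\in\mathbb N:\ d>\frac{2(1+\varepsilon)^2\sigma^2\big(1+\frac1\tau\big)\ell_{\tau+1+d}}{\Big(\Delta^2-\frac{2(1+\varepsilon)^2\sigma^2}{\tau}\ell_{\tau+1+d}\Big)_+}-1\Bigg\},$$
*where division by zero and $\min\emptyset$ both give $+\infty$. If $d_\varepsilon$ is finite, then $\mathrm{GLR}_\gamma$ and $\mathrm{GLR}_\beta$ both fire at time $t=\tau+1+d_\varepsilon$ with probability greater than $1-\delta_t(\varepsilon)$, where*
$$\delta_t(\varepsilon)=2(t-1)\bigg(\frac{\delta}{2(t-1)\sqrt{t+1}}\bigg)^{\varepsilon^2(1+1/t)}.$$
*Moreover $\delta_t(1)\le\delta$, and with probability greater than $1-\delta$ the first alarm of $\mathrm{GLR}_\gamma$ lies in $[\tau+1,\tau+1+d_1]$.*

*(iii) If the change is undetectable by time $t>\tau$, then*
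$$\text{(Gap)}\qquad\Delta\le\overline\Delta=\sigma\sqrt{\frac{8(t+1)\,\ell_t}{\tau(t-\tau)}}.$$

For consecutive change points $\tau_{c-1}<\tau_c<\tau_{c+1}$, the original form of (iii) follows by starting at $\tau_{c-1}+1$ and ending at $\tau_{c+1}$. The last assertion of (ii) is slightly stronger than the original, since a single $\delta$ pays for both false alarms and late detection.

**Discussion about asymptotic optimality** Fix $\Delta,\sigma,\varepsilon>0$ and put $L=\ln(1/\delta)$. In the regime of Lai and Xing (2010), where $\delta\to0$, $\tau/L\to\infty$ and $\ln\tau=o(L)$, we have $\delta_t(\varepsilon)\to0$ and
$$d_\varepsilon\sim(1+\varepsilon)^2\,\frac{2\sigma^2}{\Delta^2}\,L.$$
The larger threshold thus retains the leading constant given by the Gaussian Kullback–Leibler divergence.

**Remark 5 (Cost of the new threshold)** On a given sample, $\mathrm{GLR}_\gamma$ can fire later than $\mathrm{GLR}_\beta$; it is the stated guarantees that coincide. For $\delta\le1/\sqrt2$ we have $\ell_t\ge\frac32\ln(2(t-1))$, so the radius grows by a factor of at most $\sqrt{5/3}<1.3$. In the regime above this factor tends to $1$.

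**Remark 6 (Other work)** The closest analysis is that of Yu et al. (2020). They already replace the Laplace method by union bounds and peeling for this statistic, and obtain a delay of the right order with an unspecified constant. Besson et al. (2022) and Huang and Veeravalli (2025) analyze GLR tests with other thresholds. Saha and Ramdas (2026) use a different, mixture-based statistic and prove asymptotic delay bounds. Using a union bound is therefore not new, and the algebra at the split $s=\tau$ is Maillard's. What we add is the calibration $\gamma$, and the proof that it preserves all of his explicit bounds for every $\varepsilon$.

## 5. False alarms under the original threshold

Yu et al. (2020) expressed doubts about the concentration argument behind claim (i) for $\mathrm{GLR}_\beta$. The difficulty is in the proof of Theorem 4 of Maillard (2019). That proof builds mixtures $M_t$ with $\mathbb EM_t\le1$ for each $t$. It then concludes that $\mathbb EM_T\le1$ at a stopping time $T$, using no special property of $T$.

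This step is invalid. For standard Gaussian data and the split $s=1$, the mixtures are
$$M_2=\tfrac1{\sqrt3}\,e^{(Y_1-Y_2)^2/6},\qquad M_3=\tfrac12\,e^{(2Y_1-Y_2-Y_3)^2/16}.$$
The variables $M_2$ and $M_2'=\mathbb E[M_3\mid Y_1,Y_2]=\sqrt{2/7}\,e^{(2Y_1-Y_2)^2/14}$ both have mean $1$, and they differ with positive probability. Take $T=2$ if $M_2>M_2'$ and $T=3$ otherwise. Then $\mathbb EM_T=\mathbb E\max(M_2,M_2')>1$. Wu (2026) identifies the same kind of error in an inequality for discounted least squares.

A different argument recovers the claim up to a constant.

**Theorem 7 (Independent noise)** *There is an absolute constant $C$ such that, for all independent observations satisfying Assumption 1 and all $\delta\in(0,1)$,*
$$\mathbb P\Big(\exists\, s<t:\ |z_{s,t}-\mathbb Ez_{s,t}|\ge\sigma\sqrt{2\beta_tv_{s,t}}\Big)\le C\delta.$$
*In particular, $\mathrm{GLR}_\beta$ raises a false alarm with probability at most $C\delta$.*

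The independence hypothesis cannot be dropped.

**Theorem 8 (Dependent noise)** *There is an absolute constant $\kappa>0$ with the following property. For every sufficiently small $\delta$, some process satisfying Assumption 1, with $\sigma=1$ and all means zero, makes $\mathrm{GLR}_\beta$ fire with probability at least $\kappa\,\delta\ln\ln(1/\delta)$.*

## 6. Discussion and extensions

**Beyond piecewise i.i.d. models** Maillard (2019, Sections 2 and 6) asserts that his results carry over to predictable processes. Read as a claim about conditionally sub-Gaussian noise, this is refuted by Theorem 8. In that generality the threshold has to change, and Theorem 4 changes it without weakening any stated guarantee.

**The remaining constant** We leave open whether $C=1$ is admissible in Theorem 7 for i.i.d. data. By Theorem 8, no proof based only on conditional moment generating functions can establish this. That rules out any argument that only mixes the usual exponential supermartingales.

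## Conclusion

Moving a factor $2(t-1)$ from the miss probability into the threshold reduces the explicit guarantees for the sub-Gaussian GLR test to a fixed-time Chernoff bound. The original threshold controls false alarms up to an absolute constant for independent noise, and fails to do so for general conditionally sub-Gaussian noise.

## Appendix A. Concentration and detection

**Proof of Lemma 2:** We have $z_{s,t}-\mathbb Ez_{s,t}=\sum_{i\le t}w_i(Y_i-f_i)$, with $w_i=1/s$ for $i\le s$ and $w_i=-1/(t-s)$ for $i>s$. Since $\sum_iw_i^2=v_{s,t}$, successive conditioning gives
$$\mathbb Ee^{\pm\lambda(z_{s,t}-\mathbb Ez_{s,t})}\le e^{\lambda^2\sigma^2v_{s,t}/2}.$$
Apply Markov's inequality with $\lambda=\sqrt{2x/(\sigma^2v_{s,t})}$. □

**Proof of Theorem 3:** At time $t$ there are $t-1$ splits and two signs. By Lemma 2, together they contribute at most
$$2(t-1)e^{-\gamma_t}=e^{-\beta_t}\le\frac{\delta}{\sqrt{t-1}\cdot2\sqrt{t^2-1}}\le\frac{\delta}{\sqrt{t-1}\,\big(t+\sqrt{t^2-t}\big)}=\frac\delta{\sqrt{t-1}}-\frac\delta{\sqrt t}.$$
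The second inequality uses $t+\sqrt{t^2-t}\le2\sqrt{t^2-t/2}\le2\sqrt{t^2-1}$, which holds by concavity and because $t\ge2$. The sum over $2\le t\le N$ telescopes. □

**Proof of Theorem 4:**

**i) False detection** For $t\le\tau$ we have $\mathbb Ez_{s,t}=0$. By Theorem 3, a false alarm has probability at most $\delta(1-1/\sqrt\tau)$.

**ii) Detection delay** Fix $t>\tau$ and consider only the split $s=\tau$. Write $z=z_{\tau,t}$, $v=v_{\tau,t}$, $\beta=\beta_t$ and $c=\ln(2(t-1))$. Then $|\mathbb Ez|=\Delta$, $\gamma_t=\beta+c$ and $\delta_t(\varepsilon)=e^{c-\varepsilon^2\beta}$. We claim that
$$\Delta>(1+\varepsilon)\sigma\sqrt{2\beta v}\quad\Longrightarrow\quad\mathbb P(\mathrm{GLR}_\gamma\text{ does not fire at }t)<\delta_t(\varepsilon).\tag{1}$$
We may assume $\varepsilon^2\beta\ge c$, since otherwise $\delta_t(\varepsilon)>1$. Then
$$\sqrt{\beta+c}+\sqrt{\varepsilon^2\beta-c}\le(1+\varepsilon)\sqrt\beta.\tag{2}$$
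Indeed, after squaring, (2) reduces to $(\beta+c)(\varepsilon^2\beta-c)\le\varepsilon^2\beta^2$, which holds because $\varepsilon\le1$.

Set $u=\Delta/(\sigma\sqrt{2v})-\sqrt{\beta+c}$. The hypothesis of (1), together with (2), gives $u>\sqrt{\varepsilon^2\beta-c}$. If the test does not fire at $t$, then
$$|z|<\sigma\sqrt{2(\beta+c)v}=\Delta-u\sigma\sqrt{2v}.$$
So $z$ deviates from its mean by at least $u\sigma\sqrt{2v}$, in the direction opposite to the sign of $\mathbb Ez$. By Lemma 2 this has probability at most $e^{-u^2}<\delta_t(\varepsilon)$, which proves (1).

Now take $t=\tau+1+d_\varepsilon$. Clearing the denominator in (Delay) and dividing by $d_\varepsilon+1=t-\tau$ gives
$$\Delta^2>2(1+\varepsilon)^2\sigma^2\ell_t\Big(\frac1\tau+\frac{1+1/\tau}{t-\tau}\Big)=2(1+\varepsilon)^2\sigma^2\frac{(t+1)\ell_t}{\tau(t-\tau)}=2(1+\varepsilon)^2\sigma^2\beta v.$$
Hence (1) applies. Since $\beta_t\le\gamma_t$, the test $\mathrm{GLR}_\beta$ fires whenever $\mathrm{GLR}_\gamma$ does.

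Finally, $\delta_t(1)\le\delta/\sqrt{t+1}<\delta/\sqrt\tau$. Adding this to the bound of step i) gives less than $\delta$, which proves the assertion about the first alarm.

**iii) Maximal no-detection gap** The last display shows that $\overline\Delta=2\sigma\sqrt{2\beta_tv_{\tau,t}}$. If $\Delta>\overline\Delta$, then (1) with $\varepsilon=1$ shows that $\mathrm{GLR}_\gamma$ fires at $t$ with probability greater than $1-\delta$. This test is $\delta$-uniformly-good by step i), so the change is not undetectable by time $t$. □

## Appendix B. The original threshold with independent noise

After centering and scaling, we may assume that the $Y_i$ are independent, with $f_i=0$ and $\sigma=1$. The letter $C$ denotes absolute constants whose value may change from line to line. For a fixed $s$, put $S=\sum_{i\le s}Y_i$ and $W_k=-\sum_{s<i\le s+k}Y_i$, so that $z_{s,s+k}=S/s+W_k/k$.

We use two classical results.

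- *Ville's inequality* (Ville, 1939): a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
- *The Berry–Esseen theorem* (Feller, 1971, Section XVI.5): consider a sum of independent variables, with variance $V$ and with third absolute central moments adding up to $\rho$. Its distribution function is uniformly within $C\rho/V^{3/2}$ of the Gaussian one with the same mean and variance.

**Lemma 9 (Line crossing)** *For all $s\ge1$, $\lambda>0$ and $x\ge0$,*
$$\mathbb P\big(\exists t>s:\ \lambda z_{s,t}-\lambda^2v_{s,t}/2\ge x\big)\le e^{-x}.$$

**Proof:** With $k=t-s$, the inequality reads $W_k\ge\lambda/2+kB$, where $B=x/\lambda+\lambda/(2s)-S/s$. Condition on $Y_1,\dots,Y_s$. If $B>0$, the event forces the supermartingale $\exp(2BW_k-2B^2k)$ to reach $e^{\lambda B}$, so its conditional probability is at most $e^{-\lambda B}$. If $B\le0$, this bound is trivial. Finally,
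$$\mathbb Ee^{-\lambda B}=e^{-x-\lambda^2/(2s)}\,\mathbb Ee^{\lambda S/s}\le e^{-x}.\qquad\square$$

The next lemma sharpens Chernoff's bound by exponential tilting, in the manner of Bahadur and Ranga Rao (1960) and Talagrand (1995).

**Lemma 10 (Refined tail bound)** *There is an absolute constant $a_0\in(0,1]$ such that, for all $0<a\le a_0$ and $y\in\mathbb R$,*
$$\mathbb P(aS\ge y)\le\frac{C}{a\sqrt s}\,e^{-y+sa^2/2}.$$

**Proof:** Let $\Psi(u)=\ln\mathbb Ee^{uS}$, and let $\mathbb P_u$ have density $e^{uS-\Psi(u)}$. Under $\mathbb P_u$ the $Y_i$ remain independent, and $S$ has variance $\Psi''(u)$. For $u\in[0,1]$ and $i\le s$, the bound $\mathbb Ee^{uY_i}\ge1$ gives
$$\mathbb E_u|Y_i|^3\le6\,\mathbb Ee^{2|Y_i|}\le12e^2.$$
The third absolute central moments are therefore at most $R=96e^2$, and $|\Psi'''|\le Rs$ on $[0,1]$. Take $a_0=1/(4R)$.

Suppose first that $\Psi''(a)\le s/4$. Then $\Psi''\le s/2$ on $[0,a]$. As $\Psi(0)=\Psi'(0)=0$, we get $\Psi(a)\le sa^2/4$. Markov's inequality gives the claim, because $e^{-sa^2/4}\le1/(a\sqrt s)$.

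Suppose now that $\Psi''(a)>s/4$. By Berry–Esseen, $aS$ lies in any given interval of length $1$ with $\mathbb P_a$-probability at most $C/(a\sqrt s)$. Hence
$$\mathbb P(aS\ge y)\le e^{\Psi(a)}\sum_{j\ge0}e^{-y-j}\,\mathbb P_a\big(aS\in[y+j,y+j+1)\big)\le\frac C{a\sqrt s}\,e^{-y+sa^2/2}.\qquad\square$$

**Proof of Theorem 7:** We first show that, for all $s\ge1$ and $h\ge1$,
$$\mathbb P\Big(\exists t>s:\ z_{s,t}\ge\sqrt{2hv_{s,t}}\Big)\le C\sqrt h\,e^{-h}\big(1+|\ln(s/h)|\big).\tag{3}$$
Let $r=\min(s/h,h/s)$ and $K=a_0^2hr^2/2$. Then
$$K\le s,\qquad 2hK\le a_0^2s^2,\qquad sK\le h^2,\qquad s/K\le Cr^{-3}.$$
Put $\lambda_k=\sqrt{2h/v_{s,s+k}}$. The event in (3) at time $t=s+k$ is $E_k=\{\lambda_kz_{s,s+k}\ge2h\}$.

**Short windows** For $k\le K$ we have $hk\le\lambda_k^2\le2hk$, so $a=\lambda_k/s\le a_0$. Since $S$ is independent of $W_k$, we may apply Lemma 10 conditionally on $W_k$, with $y=2h-\lambda_kW_k/k$. Averaging over $W_k$ gives
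$$\mathbb P(E_k)\le\frac{C\sqrt s}{\lambda_k}\exp\Big(-2h+\frac{\lambda_k^2}{2s}+\frac{\lambda_k^2}{2k}\Big)\le Ce^{-h}\sqrt{\frac s{hk}}.$$
The sum over $k\le K$ is at most $Ce^{-h}\sqrt{sK/h}\le C\sqrt h\,e^{-h}$.

**Long windows** We cover the boundary by a geometric grid of lines, as in Howard et al. (2021) and Shin et al. (2020). Let $\lambda_\infty=\sqrt{2hs}$ and $q=1+h^{-1/2}$, and consider the grid
$$\big\{\lambda_\infty q^{-j}:\ j\in\mathbb Z,\ 0\le j\le\sqrt h\ln(1+s/K)\big\}.$$
For $k>K$ we have $1\le\lambda_\infty/\lambda_k\le\sqrt{1+s/K}$. Since $\ln q\ge1/(2\sqrt h)$, the grid contains a point $\lambda=\eta\lambda_k$ with $1\le\eta\le q$. On $E_k$,
$$\lambda z_{s,s+k}-\lambda^2v_{s,s+k}/2\ge h(2\eta-\eta^2)\ge h-1.$$
By Lemma 9, the union of these $E_k$ has probability at most $\big(1+\sqrt h\ln(1+s/K)\big)e^{1-h}$. As $s/K\le Cr^{-3}$, this proves (3).

**Summing over splits** Let $L=\ln(1/\delta)$, $H=1+2L/3$ and $h_s=L+\frac32\ln(s+H)$. For $t>s$,
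$$\beta_t\ge L+\frac Lt+\frac32\ln t\ge L+\frac32\ln\Big(t+\frac{2L}3\Big)\ge h_s.$$
With $u=s/H$, we have $1\le H\le h_s\le5H(1+|\ln u|)$ and $e^{-h_s}=\delta H^{-3/2}(1+u)^{-3/2}$. Apply (3) with $h=h_s$ to both $Y$ and $-Y$. The split $s$ then contributes at most
$$\frac{C\delta}H\,\frac{(1+|\ln u|)^{3/2}}{(1+u)^{3/2}}\le\frac{C\delta}H\,\varphi(u),\qquad\text{where }\varphi(u)=\frac{u^{-1/4}}{1+u}.$$
Since $\varphi$ is decreasing, $H^{-1}\sum_{s\ge1}\varphi(s/H)\le\int_0^\infty\varphi<\infty$. □

## Appendix C. The original threshold with dependent noise

The process below is Gaussian until some window is halfway to causing an alarm. It then switches to two-point variables chosen to land exactly on a prescribed level.

We use the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013). If $B$ is Bernoulli with parameter $p<1/2$, then for all real $\lambda$,
$$\mathbb Ee^{\lambda(B-p)}\le\exp\Big(\frac{(1-2p)\lambda^2}{4\ln((1-p)/p)}\Big).$$
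For $x>0$, take $p=p_x=1/(1+e^{x^2/2})$ and let $\nu_x$ be the law of $x(B-p)/(1-p)$. This law is centered and has an atom of mass $p_x$ at $x$. It is $1$-sub-Gaussian because $1-2p\le(1-p)^2$.

**Proof of Theorem 8:** Throughout, $L=\ln(1/\delta)$ is sufficiently large. Let $h=L+\frac32\ln L+4$, so that $\beta_t\le h$ for all $t\in[L,3L]$.

**Candidate windows** Build a set $\mathcal K$ of integers by starting at $\lceil L^{2/3}\rceil$ and iterating $k\mapsto\lceil ke^{30/\sqrt L}\rceil$, keeping the values up to $L^{3/4}$. Consecutive ratios lie in $[e^{30/\sqrt L},e^{31/\sqrt L}]$, so $|\mathcal K|\ge\kappa_0\sqrt L\ln L$ for an absolute $\kappa_0>0$.

For an integer $s\in[L,2L]$ and $k\in\mathcal K$, set $t=s+2k\le3L$ and
$$\theta=\sqrt{\frac{hs}{kt}},\qquad a=\frac{2k\theta}s,\qquad m_i=\begin{cases}-a,&i\le s,\\ \theta,&s<i\le t.\end{cases}$$
Then $sa^2+2k\theta^2=2h$, $k\theta^2\ge h/2$ and $\theta^2\ge L^{1/4}/2$. Also $\sum_{i\le t}m_iY_i=-2k\theta z_{s,t}$ and $(2k\theta)^2v_{s,t}=2h$. Therefore
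$$\sum_{i\le t}m_iY_i=2h\quad\Longrightarrow\quad|z_{s,t}|=\sqrt{2hv_{s,t}}\quad\Longrightarrow\quad\mathrm{GLR}_\beta\text{ fires at }t.\tag{4}$$

**The process** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. For each pair $(s,k)$, write $G_i=\xi_i-m_i$ and let $A_{s,k}$ be the event
$$\max_{i\le s+k}|G_i|\le\ln L,\qquad\Big|\sum_{i\le s}G_i\Big|\le2\sqrt s,\qquad\Big|\sum_{s<i\le s+k}G_i\Big|\le2\sqrt k.$$
On $A_{s,k}$, the first index with $\xi_i>\ln L$ is $s+1$, so events with different $s$ are disjoint. Hence the events
$$B_{s,k}=A_{s,k}\setminus\bigcup_{k'\in\mathcal K,\ k'<k}A_{s,k'}$$
are pairwise disjoint, and $B_{s,k}$ depends only on $\xi_1,\dots,\xi_{s+k}$.

On $B_{s,k}$, define $D=\sum_{i\le s+k}m_iG_i$ and $x=\theta-D/(k\theta)$. We have $|D|\le2a\sqrt s+2\theta\sqrt k\le4\sqrt h$, and so $x\ge\theta/2$.

Set $Y_i=\xi_i$ up to and including the time $s+k$ at which some $B_{s,k}$ occurs, or forever if none occurs. After that time, draw $k$ observations independently from $\nu_x$, and set all later ones to $0$. Every conditional law is centered and $1$-sub-Gaussian, so Assumption 1 holds.

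**Probability of completing an alarm** If all $k$ draws equal $x$, then
$$\sum_{i\le t}m_iY_i=sa^2+k\theta^2+D+k\theta x=2h,$$
and the test fires by (4). Since $ke^{-x^2/2}\le1$ and $D^2/(2k\theta^2)\le16$, this happens with conditional probability
$$p_x^k\ge e^{-kx^2/2-1}\ge e^{-k\theta^2/2+D-17}=e^{-h-17}\Lambda,\qquad\text{where }\Lambda=\exp\sum_{i\le s+k}\Big(m_i\xi_i-\frac{m_i^2}2\Big).$$
Here $\Lambda$ is the density of the law $\mathbb Q_{s,k}$ under which $G_1,\dots,G_{s+k}$ are independent standard Gaussians. Summing over the disjoint events $B_{s,k}$ gives
$$\mathbb P(\mathrm{GLR}_\beta\text{ fires})\ge e^{-h-17}\sum_{s,k}\mathbb Q_{s,k}(B_{s,k}).\tag{5}$$

**Each term is at least $1/2$** A standard Gaussian exceeds $2$ in absolute value with probability below $0.046$. Thus
$$\mathbb Q_{s,k}(A_{s,k})\ge1-0.092-6Le^{-(\ln L)^2/2}\ge0.9.$$
Let $k'$ be the $j$-th predecessor of $k$ in $\mathcal K$, and let $\theta'$ be the value of $\theta$ for the pair $(s,k')$. Since $k\theta^2\le k'\theta'^2$, we have $\theta/\theta'\le e^{-15j/\sqrt L}$, and so
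$$\sqrt{k'}(\theta'-\theta)\ge\sqrt{L/2}\,\big(1-e^{-15j/\sqrt L}\big)\ge\min\big(5j,\sqrt L/3\big).$$
On $A_{s,k'}$, the variable $k'^{-1/2}\sum_{s<i\le s+k'}(\xi_i-\theta)$ is therefore at least $\min(5j,\sqrt L/3)-2$. Under $\mathbb Q_{s,k}$ this variable is standard Gaussian. Hence
$$\sum_{k'<k}\mathbb Q_{s,k}(A_{s,k'})\le\sum_{j\ge1}e^{-(5j-2)^2/2}+Le^{-(\sqrt L/3-2)^2/2}\le0.1,$$
which gives $\mathbb Q_{s,k}(B_{s,k})\ge1/2$.

The sum in (5) has at least $(L-1)\kappa_0\sqrt L\ln L$ terms, and $e^{-h}=e^{-4}\delta L^{-3/2}$. The right-hand side of (5) is thus at least $\kappa\,\delta\ln L$ for an absolute $\kappa>0$. □
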